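# The NT-Xent similarity curve

Claude

*Autonomous unpublished manuscript*

*A law for average similarity during training*

**Abstract.** The NT-Xent loss of SimCLR is meant to bring positive pairs together. We determine how far and how fast it does so under gradient flow, for free embeddings with a random initialization. With high probability the average similarity follows an explicit curve. For batch size $N$, temperature $\tau$ and dimension $m$, the error is $O\big(\sqrt{1/(m\tau)+1/m+1/N}\big)$. The batch and the dataset may be arbitrarily large compared with $m$. At low temperature the similarity rises quickly to about $\min\{1,\tau\log(2N)\}$, and then only logarithmically in time. We also bound the trained loss, and show that $m\tau\to\infty$ is necessary for the law to hold at all large batch sizes.

## 1 Introduction

Contrastive learning trains an encoder without labels, by asking it to recognize two views of one datapoint among the views of others. SimCLR [1] does this with the NT-Xent loss $\mathcal L$. Ågren [2] bounded the average similarity $\bar s$ of positive pairs by $\tau\log(2N)-\tau\mathcal L$ plus an average of largest similarities. The last two terms depend on the embeddings. That paper left open how they interact under gradient descent, and hence what similarity training produces.

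Much of the existing theory concerns minimizers. They have been described for infinite batches [3, 4] and for $N\le m+1$ [4, 5, 6]. A related loss has no spurious local minima when the dimension exceeds the number of classes [7]. The closest results on trajectories assume a spectral or margin condition during training [8, 9], add annealed noise [10], or treat cross-entropy from a Hadamard initialization [11]. To our knowledge, no earlier result describes the NT-Xent trajectory from a random start uniformly over $N\gg m$.

This paper gives such a description. Theorem 3 shows that the similarities of positive pairs follow the solution of

$$\dot\sigma=4(1-\sigma^2)\,\frac{2N-2}{2N-2+e^{\sigma/\tau}},\qquad \sigma(0)=0, \tag{1}$$

whenever $m\tau$, $m$ and $N$ are large. Theorem 4 shows that the condition on $m\tau$ cannot be dropped.

Equation (1) is what one obtains by pretending that all negatives stay orthogonal. For $N>m$ they cannot, and a few hard negatives may carry nearly all of the softmax weight. We therefore bound the joint density of the embeddings instead of following them individually (Theorem 1). The same argument bounds the trained loss (Theorem 2).

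Several ingredients have precedents. Comparison with a moving product law is the idea of the relative entropy method [12, 13]. The Hessian trace is used to track the entropy of gradient descent in [14], and Hessian averaging on products of spheres appears in [15]. Logarithmic growth of margins is familiar from [16]. The step specific to this paper is to combine the Hessian trace with the logarithm of the distance within each positive pair, after which convexity controls all negatives at once.

## 2 The training framework

We optimize the embeddings directly, as in [4, 5, 7]. The framework has four components.

- **Embeddings.** There are $M$ datapoints with two views each. A view $a$ has a partner $a'$ and a unit vector $z_a\in\mathbb R^m$, where $m\ge2$. Put $r_{ab}=z_a\cdot z_b$. If datapoint $i$ has views $a,a'$, put $s_i=s_a=r_{aa'}$. The average similarity is $\bar s=\frac1M\sum_i s_i$.

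- **A loss.** A mini-batch $B$ consists of $N$ datapoints, $2\le N\le M$. Each view $a$ in $B$ has $n=2N-2$ negatives $b$. Let $x_a\in\mathbb R^n$ have entries $x_{ab}=r_{ab}-s_a$. The NT-Xent term with anchor $a$ is $f(x_a)/\tau$, where
$$f(x)=\tau\log\Big(1+\sum_b e^{x_b/\tau}\Big).$$

- **A schedule.** The batches have weights $\omega_B(t)\ge0$ with $\sum_{B\ni i}\omega_B(t)=1$ for every $i$. The weights are independent of the initialization and change finitely often in bounded time. For a quantity $h$ depending on a batch and an anchor, write
$$\langle h\rangle=\frac1{2M}\sum_B\omega_B\sum_{a\text{ in }B}h(a,B).$$
The loss is $\mathcal L=\langle f(x_a)\rangle/\tau$, and $\bar s=\langle s_a\rangle$.

- **An optimizer.** The vectors $z_a(0)$ are independent and uniform on the sphere. The configuration $Z=(z_a)$ follows
$$\dot Z=-\nabla F,\qquad F=2M\tau\mathcal L .$$
Here $\nabla$ and $\Delta$ are the gradient and Laplacian on the product of spheres. The factor $2M\tau$ only fixes the unit of time.

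A single batch ($M=N$) and the expected loss over uniformly sampled batches are both *constant* schedules. Training on a new partition in every epoch is also a schedule, since disjoint batches move disjoint embeddings and can be run simultaneously.

Throughout, we use

$$k=m-1,\qquad \delta=\frac6{k\tau},\qquad \nu=\frac1{N-1},\qquad \varepsilon=\delta+\nu+\frac4k .$$

## 3 The NT-Xent loss

The inequalities in this section are deterministic. The softmax weights of the negatives are $p_{ab}=\partial_bf(x_a)$. Put

$$q_a=\sum_bp_{ab}\in(0,1),\qquad Q=\langle q_a\rangle,\qquad X=\Big\langle\sum_bp_{ab}x_{ab}\Big\rangle .$$

We also need $f$ at a constant margin $y$, and its slope:

$$\ell(y)=f(-y\mathbf 1)=\tau\log(1+ne^{-y/\tau}),\qquad \phi(y)=-\ell'(y)=\frac n{n+e^{y/\tau}} .$$

Both $\ell$ and $\phi$ are strictly decreasing, and $\ell$ is convex.

**Convexity.** The tangent plane of the convex function $f$ at $x_a$ lies below $f$ at $-y\mathbf 1$. Averaging gives

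$$X+yQ\ge\tau\mathcal L-\ell(y)\qquad(y\in\mathbb R). \tag{2}$$

Within a batch, the sum of $r_{ab}$ over all anchors and their negatives is $|\sum_az_a|^2-2N-\sum_as_a\ge-4N$. Hence $\langle\frac1n\sum_bx_{ab}\rangle\ge-\bar s-\nu$. Jensen's inequality, first over negatives and then over anchors, gives

$$\tau\mathcal L\ge\ell(\bar s+\nu)\ge\ell(y)-\phi(y)(\bar s+\nu-y)\qquad(y\in\mathbb R). \tag{3}$$

**The Laplacian.** A linear function on the sphere has Laplace eigenvalue $-k$. So $x_{ab}=z_a\cdot(z_b-z_{a'})$ satisfies $\Delta x_{ab}=-2kx_{ab}$. Its three partial gradients have norms at most $2,1,1$, so $|\nabla x_{ab}|^2\le6$. The chain rule gives

$$\Delta f(x_a)=-2k\sum_bp_{ab}x_{ab}+\frac1\tau\Big(\sum_bp_{ab}|\nabla x_{ab}|^2-\Big|\sum_bp_{ab}\nabla x_{ab}\Big|^2\Big),$$

and therefore

$$\Delta F\le2Mk(\delta Q-2X). \tag{4}$$

**The logarithmic pull.** Let $I$ be a set of datapoints with $s_i<1$, and let $\chi_a\in\{0,1\}$ indicate their views. Put $\Phi_I=-\sum_{i\in I}\log(1-s_i)$. Then

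$$\nabla_a\Phi_I=\chi_a\frac{z_{a'}-s_az_a}{1-s_a}=\chi_az_a+\chi_a\frac{z_{a'}-z_a}{1-s_a}.$$

Regard $F$ as a convex function of the array $R=(r_{ab})_{a<b}$. This extends $F$ off the spheres, so we may differentiate along the two summands separately. The first changes $x_{ab}$ at rate $(\chi_a+\chi_b)r_{ab}-2\chi_as_a$.

For the second, fix $i\in I$ with views $a,a'$. Move $z_a$ with velocity $z_{a'}-z_a$ and $z_{a'}$ with velocity $z_a-z_{a'}$. Then $R$ has velocity

$$(R^{(i)}-R)+2(1-s_i)e_{aa'},$$

where $R^{(i)}$ is $R$ with $a,a'$ exchanged, and $e_{aa'}$ is the coordinate vector of $s_i$. Exchanging the two views preserves the loss. By convexity, the derivative of $F$ along $R^{(i)}-R$ is therefore at most $F(R^{(i)})-F(R)=0$. Also $\partial F/\partial s_i=-\sum_{B\ni i}\omega_B(q_a+q_{a'})$.

Divide by $1-s_i$, sum over $I$ and add the first summand. The result is

$$\nabla\Phi_I\cdot\nabla F\le2M\Big\langle\sum_bp_{ab}\big[(\chi_a+\chi_b)r_{ab}-2\chi_a(1+s_a)\big]\Big\rangle. \tag{5}$$

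Write $\Phi$ when $I$ contains every datapoint. The right side of (5) is then $4M(X-Q)$.

**The combination.** Let $\rho\in[0,1)$ and $\lambda=\rho/(1+\rho)$. Equations (4) and (5), followed by (2), give

$$\Delta F+k\lambda\,\nabla\Phi\cdot\nabla F\le-\frac{4Mk}{1+\rho}\big[X+(\rho-\delta)Q\big]\le\frac{4Mk}{1+\rho}\big[\ell(\rho-\delta)-\tau\mathcal L\big]. \tag{6}$$

The individual softmax weights no longer appear in the last expression.

## 4 The density upper bound

Let $P_t$ be the density of $Z(t)$ with respect to the uniform probability measure. The flow is a diffeomorphism, and Liouville's formula reads

$$\frac{d}{dt}\log P_t(Z(t))=\Delta F(Z(t)),\qquad P_0=1. \tag{7}$$

The flow commutes with exchanging the views of a datapoint. So $s_i(0)<1$ implies $s_i(t)<1$ for all $t$, and $\Phi$ almost surely stays finite.

Let $\rho(t)$ solve a shifted version of (1),

$$\dot\rho=4(1-\rho^2)\phi(\rho-\delta),\qquad\rho(0)=0,$$

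and put $\theta=\operatorname{artanh}\rho$, so that $\dot\theta=4\phi(\rho-\delta)$. The function $\sigma$ is a subsolution of this equation and $\sigma+\delta$ is a supersolution. Thus

$$\sigma\le\rho\le\sigma+\delta. \tag{8}$$

Define

$$\Psi(s,\rho)=-\frac{\rho}{1+\rho}\log\frac{1-s}{1-\rho}-\frac12\log(1-\rho^2).$$

Differentiating and using $-\log y\ge1-y$, we get

$$\dot\rho\,\partial_\rho\Psi=-\frac{\dot\rho}{(1+\rho)^2}\log\frac{1-s}{1-\rho}\ge\frac{\dot\theta}{1+\rho}(s-\rho).$$

Combine this with (7), (6), and (3) at $y=\rho-\delta$:

$$\begin{aligned}
\frac d{dt}\Big[\log P_t(Z(t))-k\sum_i\Psi(s_i,\rho)\Big]
&=\Delta F+k\lambda\nabla\Phi\cdot\nabla F-k\dot\rho\sum_i\partial_\rho\Psi(s_i,\rho)\\
&\le\frac{Mk\dot\theta}{1+\rho}\big[(\bar s+\nu-\rho+\delta)-(\bar s-\rho)\big]\\
&\le Mk(\delta+\nu)\dot\theta .
\end{aligned}$$

The unknown $\bar s$ has cancelled. The bracket on the left vanishes at $t=0$, so

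$$\log P_t(Z)\le Mk(\delta+\nu)\theta+k\sum_i\Psi(s_i,\rho). \tag{9}$$

To integrate this bound, introduce the binary relative entropy

$$D(s)=\frac{1+\rho}2\log\frac{1+\rho}{1+s}+\frac{1-\rho}2\log\frac{1-\rho}{1-s}\ge0 .$$

Collecting logarithms shows that

$$-\tfrac12\log(1-s^2)-\Psi(s,\rho)=\frac{D(s)}{1+\rho}\ge\frac{D(s)}2. \tag{10}$$

Substitute $s=\tanh(\theta+u)$. Then $D=\log\cosh(\theta+u)-\log\cosh\theta-\rho u$. This function of $u$ and its derivative vanish at $0$, and its second derivative is at least $(1-\rho^2)e^{-2|u|}$. Hence

$$D\ge\frac{1-\rho^2}4\big(e^{-2|u|}-1+2|u|\big)\ge\frac{1-\rho^2}4\min\{u^2,|u|\}.$$

Let $\mathbb E_0$ denote expectation over two independent uniform unit vectors. Their similarity has density $c_k(1-s^2)^{k/2-1}$, where $c_k=\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(\frac k2))\le\sqrt{k/(2\pi)}$. Put $\kappa=k(1-\rho^2)/16$. By (10) and $du=ds/(1-s^2)$, for every $\rho\in[0,1)$,

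$$\mathbb E_0\,e^{k\Psi+kD/4}\le c_k\int_{\mathbb R}e^{-kD/4}\,du\le\sqrt{\frac k{2\pi}}\Big(\sqrt{\frac\pi\kappa}+\frac2\kappa\Big)\le\frac{16}{1-\rho^2}\le e^{3+2\theta}. \tag{11}$$

In particular, $\mathbb E_0e^{k\Psi}$ obeys the same bound. Since $k(\delta+\nu)\theta+3+2\theta\le k\varepsilon(1+\theta)$, equations (9) and (11) prove the following.

**Theorem 1.** *Let $\pi_\rho$ be the probability density on pairs of unit vectors that is proportional to $(1-s)^{-k\rho/(1+\rho)}$. For every schedule and every $t\ge0$, with $\rho=\rho(t)$ and $\theta=\theta(t)$,*

$$P_t(Z)\le e^{Mk\varepsilon(1+\theta)}\prod_i\pi_\rho(s_i),\qquad
\mathbb E\exp\Big(\frac k4\sum_iD(s_i(t))\Big)\le e^{Mk\varepsilon(1+\theta)} .$$

## 5 The loss upper bound

In this section the schedule is constant, so $\mathcal L(t)$ is nonincreasing. We now hold $\rho\in[0,1)$ fixed. Integrate (6), using (7) and $\Phi(Z(0))\ge-M\log2$:

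$$\frac{4Mkt}{1+\rho}\big[\tau\mathcal L(t)-\ell(\rho-\delta)\big]\le k\sum_i\lambda\log\frac2{1-s_i(t)}-\log P_t(Z(t)).$$

Since $\lambda\le\frac12$,

$$\lambda\log\frac2{1-s}-\Psi(s,\rho)=\lambda\log2+(\tfrac12-\lambda)\log(1-\rho)+\tfrac12\log(1+\rho)\le\log2 .$$

Exponentiate and take expectations. The factor $1/P_t$ turns the law of $Z(t)$ into the uniform measure, so (11) gives

$$\mathbb E\exp\Big(\frac{4Mkt}{1+\rho}\big[\tau\mathcal L(t)-\ell(\rho-\delta)\big]\Big)\le\Big(\frac{16\cdot2^k}{1-\rho^2}\Big)^M. \tag{12}$$

For $\rho=1-1/k$ the right side is at most $(16k2^k)^M\le e^{7Mk/2}$. By Markov's inequality, the exponent exceeds $4Mk$ with probability at most $e^{-Mk/2}$.

The right side of (12) also does not depend on $t$. Letting $t\to\infty$ shows that $\tau\mathcal L(\infty)\le\ell(\rho-\delta)$ almost surely. Letting $\rho\uparrow1$ along a sequence gives $\tau\mathcal L(\infty)\le\ell(1-\delta)$, and (3) turns this into a lower bound on $\bar s$.

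A small enough loss forces exact alignment. Suppose that $M=N$ and $2\tau\log(3N)\le1-\delta$. Every limit point of the flow is a critical point. Almost surely it satisfies

$$-\log(1-q_a)=f(x_a)/\tau\le2N\mathcal L\le4N^2e^{-(1-\delta)/\tau}\le\tfrac49,$$

so all $q_a\le\frac12$. At such a point let $i$ minimize $s_i$, and suppose $s_i<1$. For a view $a$ of $i$, the identity $p_{ab}=(1-q_a)e^{(r_{ab}-s_a)/\tau}$ gives $r_{ab}\le s_i$ and $p_{ba}\le2p_{ab}$. Equation (5) with $I=\{i\}$ says

$$0\le\sum_{a\text{ view of }i}\ \sum_b\big[(p_{ab}+p_{ba})r_{ab}-2p_{ab}(1+s_i)\big].$$

A term with $r_{ab}<0$ is negative. A term with $r_{ab}\ge0$ is at most $p_{ab}(s_i-2)<0$. This is a contradiction, so all pairs coincide at every limit point. We have proved the following.

**Theorem 2.** *Let the schedule be constant. For each $t>0$, with probability at least $1-e^{-Mk/2}$,*

$$\tau\mathcal L(t)\le\ell(1-\delta-1/k)+2/t. \tag{13}$$

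*Almost surely,*

$$\lim_{t\to\infty}\mathcal L(t)\le\log\big(1+ne^{-(1-\delta)/\tau}\big),\qquad\liminf_{t\to\infty}\bar s(t)\ge1-\delta-\nu .$$

*If also $M=N$ and $2\tau\log(3N)\le1-\delta$, then almost surely $s_i(t)\to1$ for every $i$.*

For comparison, (3) shows that no configuration in any dimension has a loss below $\log(1+ne^{-(1+\nu)/\tau})$.

## 6 The average similarity

We return to a general schedule and the moving $\rho(t)$. Our aim is to bound

$$E(t)=\frac1M\sum_i|s_i(t)-\sigma(t)|$$

by $30\sqrt\varepsilon$. Since $E\le2$, we may assume $\sqrt\varepsilon\le1/15$. Define $T$ by $\theta(T)=\varepsilon^{-1/2}$.

**One time $t\le T$.** By Theorem 1 and Markov's inequality,

$$\frac1M\sum_iD(s_i)\le8\varepsilon(1+\theta)$$

except with probability $e^{-Mk\varepsilon}$. Put $\alpha=(1-\rho)/2=1/(1+e^{2\theta})$, so that $\alpha(1+\theta)\le\frac12$. Relative entropy dominates squared Hellinger distance, so $D(s)\ge\big(\sqrt\alpha-\sqrt{(1-s)/2}\big)^2$. It follows that $|s-\rho|\le4\sqrt{\alpha D(s)}+2D(s)$. Averaging and applying Cauchy–Schwarz,

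$$\frac1M\sum_i|s_i-\rho|\le8\sqrt\varepsilon+16\varepsilon(1+\theta)\le24\sqrt\varepsilon+16\varepsilon. \tag{14}$$

**All times $t\le T$.** The bounds $2,1,1$ on the partial gradients of $x_{ab}$ give $\sum_a|\dot z_a|\le8M$. Also $\dot\rho\le4$. So the left side of (14) is $12$-Lipschitz in $t$.

Require (14) at every multiple of $\sqrt\varepsilon/6$ in $[0,T]$. If the schedule is constant, also require (13) at time $T$. Since $\dot\theta\ge4\phi(1)\ge2e^{-1/\tau}$, we have $T\le e^{1/\tau}/(2\sqrt\varepsilon)$. Since $1/\varepsilon\le M-1$, there are at most $3Me^{1/\tau}$ requirements. Each fails with probability at most $e^{-Mk\varepsilon}$, so the total failure probability is at most

$$3Me^{1/\tau}e^{-M(6/\tau+4)}\le e^{-M}.$$

When all requirements hold, (8) gives $E(t)\le26\sqrt\varepsilon+17\varepsilon\le30\sqrt\varepsilon$ on $[0,T]$.

**Times $t\ge T$.** Put $y=1-2\varepsilon$. Once $\theta\ge\frac12\varepsilon^{-1/2}$, we have $\rho\ge1-2e^{-1/\sqrt\varepsilon}\ge1-\varepsilon$. Hence $\sigma\ge\rho-\delta\ge y$ and $\dot\theta\le4\phi(y)$. The first inequality shows that $\bar s\le\sigma+2\varepsilon$ for $t\ge T$. The second shows that $T\ge1/(8\sqrt\varepsilon\,\phi(y))$.

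For a constant schedule and $t\ge T$, equations (3) and (13) now give

$$\ell(y)+\phi(y)\big(y-\bar s(t)-\nu\big)\le\tau\mathcal L(t)\le\tau\mathcal L(T)\le\ell(y)+16\sqrt\varepsilon\,\phi(y).$$

Thus $1-\bar s\le16\sqrt\varepsilon+3\varepsilon$, and $E\le(1-\bar s)+(1-\sigma)\le30\sqrt\varepsilon$.

Finally, (1) implies $\dot\sigma\le4(1-\sigma^2)$ and $\dot\sigma\le8Ne^{-\sigma/\tau}$. Integrating these two inequalities completes the proof of the main result.

**Theorem 3.** *Let $m\ge2$, $M\ge N\ge2$ and $\tau>0$, and fix any schedule. Let $\sigma$ solve (1), and let*

$$\varepsilon=\frac6{(m-1)\tau}+\frac4{m-1}+\frac1{N-1}.$$

*With probability at least $1-e^{-M}$, both of the following hold.*

*(a) At all times with $\sigma(t)<1-2\varepsilon$, and at all times $t\ge0$ if the schedule is constant,*

$$|\bar s(t)-\sigma(t)|\le\frac1M\sum_i|s_i(t)-\sigma(t)|\le30\sqrt\varepsilon .$$

*(b) At all times $t\ge0$,*

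$$\bar s(t)\le\min\Big\{\tanh4t,\ \tau\log\Big(1+\frac{8Nt}\tau\Big)\Big\}+30\sqrt\varepsilon .$$

## 7 The low-temperature regime

It remains to see whether $m\tau$ must be large. Suppose that $m\tau\le K$, and set

$$h=\tfrac12\big(1-K\log(1+1/K)\big)\in(0,\tfrac12),\qquad M=N=\big\lceil e^{(1-h/4)/\tau}\big\rceil .$$

Below, $\tau$ is sufficiently small in terms of $K$.

We first show that many anchors have hard negatives in every configuration. We use Gaussian smoothing, as in [4]. Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$. Let $g_a$ be the density, with respect to $\mu$, of its translate by $z_a/\sqrt\tau$, and put $g=\frac1{2N}\sum_ag_a$. Then $\int g_ag_b\,d\mu=e^{r_{ab}/\tau}$. By Jensen's inequality,

$$Y_a:=\tau\log\Big(\frac1{2N}\sum_{b=1}^{2N}e^{r_{ab}/\tau}\Big)\ge\tau\int g_a\log g\,d\mu .$$

The measure $g\mu$ has second moment $m+1/\tau$. Its relative entropy with respect to the centered isotropic Gaussian with that second moment is nonnegative. This gives

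$$\langle Y_a\rangle\ge\tau\int g\log g\,d\mu\ge\frac12\Big(1-m\tau\log\Big(1+\frac1{m\tau}\Big)\Big)\ge h .$$

Since $Y_a\le1$, at least a fraction $h/2$ of the anchors have $Y_a\ge h/2$. For these anchors, the sum of $e^{r_{ab}/\tau}$ over the negatives is at least $2Ne^{h/(2\tau)}-2e^{1/\tau}\ge e^{1/\tau}$, so $q_a\ge\frac12$. Thus $Q\ge h/4$ in every configuration.

Next, put $T_1=1+4000/h^3$. While $\sigma\le7/8$ we have $\phi(\sigma)\ge\frac12$, and $\tanh2>7/8$. Also $\sigma(T_1)\le\tau\log(1+8NT_1/\tau)$, which tends to $1-h/4$ as $\tau\to0$. Hence

$$7/8\le\sigma(t)\le1-h/5\qquad(1\le t\le T_1).$$

Suppose that $E(t)\le h^2/160$ throughout this interval. At a given time take $I=\{i:|s_i-\sigma|\le h/10\}$. This set omits at most a fraction $h/16$ of the datapoints, and $\frac12\le s_i\le1-h/10$ on it. The square bracket in (5) is at most $-1$ if $\chi_a=1$, and at most $1$ otherwise. Therefore

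$$\nabla\Phi_I\cdot\nabla F\le2N\Big(-Q+\frac h8\Big)\le-\frac{Nh}4,\qquad
|\nabla\Phi_I|^2=2\sum_{i\in I}\frac{1+s_i}{1-s_i}\le\frac{40N}h .$$

By Cauchy–Schwarz, $-\dot F=|\nabla F|^2\ge Nh^3/640$. So $F$ falls by more than $6N$ on $[1,T_1]$. This is impossible, because $0\le F\le2N(2+\tau\log(2N))\le6N$. We arrive at the converse.

**Theorem 4.** *For every $K>0$ there are $c,\tau_0>0$ such that the following holds whenever $m\tau\le K$ and $\tau\le\tau_0$. For the single batch chosen above and for every initialization, there is a time $t$ with $\sigma(t)\le1-c$ and $E(t)\ge c$.*

Thus, as $m\to\infty$, the error $\sup_tE(t)$ for a single batch tends to zero in probability for every choice of $N\to\infty$ if and only if $m\tau\to\infty$.

## 8 Final remarks

Equation (1) can be inverted:

$$t=\frac14\operatorname{artanh}\sigma+\frac1{8(N-1)}\int_0^\sigma\frac{e^{y/\tau}}{1-y^2}\,dy .$$

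This gives the term $\tau\log(2N)$ of [2] a meaning in terms of training. At low temperature, the curve reaches a fixed similarity $s\in(0,1)$ below that level in bounded time. A similarity above it takes time of order $\tau e^{s/\tau}/N$. In this second phase, doubling the batch size has the same effect as doubling the training time.

The constant in Theorem 3 has not been optimized, and that theorem should be read asymptotically. Theorem 2 is informative at practical sizes. For $m=128$, $\tau=0.5$ and $N=4096$, it gives a limiting average similarity above $0.9$ for every dataset size.

All results concern gradient flow on free embeddings with two fixed views per datapoint. Shared encoders, freshly sampled augmentations and large discrete steps are not covered. We also leave open which curve replaces (1) in the regime of Theorem 4.

## References

[1] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.

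[2] W. Ågren. The NT-Xent loss upper bound. arXiv:2205.03169.

[3] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[4] J. Lu, S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

[5] P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. A. Nicolaou, Y. Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. ICML, 2024.

[6] C. Lee, S. Lim, K. Lee, J. Sohn. On the similarities of embeddings in contrastive learning. ICML, 2025.

[7] T. Behnia, C. Thrampoulidis. Supervised contrastive representation learning: Landscape analysis with unconstrained features. arXiv:2402.18884.

[8] J. Calder, W. Lee. Dynamics over landscape: The emergence of linear separability via spectral alignment in contrastive learning. arXiv:2503.10812.

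[9] C. Yaras, S. Chen, P. Wang, Q. Qu. Explaining and mitigating the modality gap in contrastive multimodal learning. arXiv:2412.07909.

[10] F. Chaudhry. Asymptotic and finite-time guarantees for Langevin-based temperature annealing in InfoNCE. arXiv:2603.12552.

[11] C. Garrod, J. P. Keating, C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006.

[12] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. Letters in Mathematical Physics 22, 1991.

[13] P.-E. Jabin, Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. Inventiones Mathematicae 214, 2018.

[14] D. Duvenaud, D. Maclaurin, R. P. Adams. Early stopping as nonparametric variational inference. AISTATS, 2016.

[15] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

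[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.
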